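# Feller Processes with Constrained Stopping Times: Elimination of randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal stopping of a Feller process over randomized stopping times of finite mean, subject to $K$ expectation constraints such as $\mathbb E\tau\le\alpha$. The running and terminal rewards need only be Borel and integrable. Assume either that the process has no invariant probability measure or that all running rewards are nonpositive. We prove that every stopping time can be replaced, without loss in any criterion, by a lottery among the entrance times of sets that differ in at most $K$ points. If no single point is visited with positive probability, one entrance time suffices. For processes with no invariant probability this condition is also necessary, and it gives a Lyapunov convexity theorem for hitting distributions and Green measures. Finally, we treat Brownian motion whose bounded drift is controlled by finitely many actions, with nonpositive running rewards. There the policy can at the same time be chosen deterministic and stationary, so that in dimension at least two, with an atomless initial law, no randomization is needed at all.

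**Key words:** Constrained stopping time, entrance time, occupation measure, polar set, Lyapunov convexity theorem, stopped decision process.

## 1 Introduction

Optimal stopping under a bound on the expected duration goes back to Nachman [21] and Kennedy [17]. Horiguchi [15] combined it with control in a finite model. He wrote the problem as a mathematical program in running and stopped occupation measures, and found that randomization can be confined to one state. In discrete time this approach has been carried to Borel state spaces [10], and purification results for constrained decision processes are given in [13, 11].

Less is known in continuous time. Dynamic programming leads to rules that depend on an additional controlled state variable, the remaining budget [2, 4, 5]. Occupation measures lead to randomized or relaxed Markov rules [7, 8, 24]. On the line, Ankirchner, Kazi-Tani, Klein and Kruse [1] showed that under one constraint three stopping points suffice. In higher dimension, Hansen and Netuka [14] showed that convex combinations of harmonic measures can be approximated weakly by harmonic measures. Approximation, however, neither preserves constraints exactly nor produces an optimizer. As far as we know, it has been open whether a constrained problem for planar Brownian motion can always be solved, as an unconstrained one is, by stopping on entering a set.

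We answer this question for Feller processes, under hypothesis (H) below. With $K$ constraints, randomization can be confined to $K$ points (Theorem 4.2), and this number is sharp. So randomization is needed only when the process can hit single points (Theorem 4.3). For planar Brownian motion started at a point, all that may remain is a coin toss at time zero. Theorem 5.1 gives the corresponding result for pairs of a drift control and a stopping time.

The main step is the following. Suppose a stopping time stops in some region and also passes through it. Then a final segment of its paths can be either deleted or duplicated, and disjoint regions give linearly independent perturbations. The segment is found by a minimax argument, which is that of Rainwater's lemma [22]. The use of extreme points follows Lindenstrauss [18] and Dubins [9]. Lemma 2.3 is a variant of a theorem of von Weizsäcker and Winkler [26], and Theorem 3.1 is a form of the results of Rost [23] and Cho and Stockbridge [8]. The case $n=0$ of Lemma 4.2 parallels Mokobodzki's description of extreme balayage measures [20].

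We now fix the notation and state the problem. Let $E$ be a locally compact separable metric space. Let $X$ be a Feller process on $E$, whose sub-Markov semigroup $(P_t)$ is strongly continuous on $C_0(E)$, with generator $(L,\mathscr D)$ and resolvent $(U^q)_{q>0}$. We realize $X$ as a Hunt process with lifetime $\zeta$ and cemetery $\partial$. We put $X_\infty=\partial$, and all functions vanish at $\partial$. Discounting is covered by killing, and time-dependent rewards by passing to the space-time process. The initial law $\beta$ is fixed, $\mathbb P=\mathbb P_\beta$, and $(\mathscr F_t)$ is the usual augmented filtration.

A *randomized stopping time* (RST) is a map $\tau:\Omega\times[0,1]\to[0,\infty]$ with $\{\tau\le t\}\in\mathscr F_t\otimes\mathscr B[0,1]$ for all $t$. Expectations include integration over $[0,1]$. Let $\mathcal S$ be the set of RSTs with $\tau\le\zeta$ and $\mathbb E\tau<\infty$. The *entrance time* of a Borel set $B\subset E$ is
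$$D_B:=\inf\{t\ge0:X_t\in B\}\wedge\zeta .$$
Given Borel functions $c_k,r_k$ on $E$, put
$$J_k(\tau):=\mathbb E\Big[\int_0^\tau c_k(X_t)\,dt+r_k(X_\tau)\Big],\qquad k=0,1,\dots,K .$$
We consider only those $\tau$ for which these expressions are finite with $|c_k|,|r_k|$ in place of $c_k,r_k$. The constrained optimization problem is

$$\textbf{COP}:\quad\text{Maximize } J_0(\tau)\quad\text{subject to }\ \tau\in\mathcal S,\ \ J_k(\tau)\ge a_k\ \ (1\le k\le K).$$

The constraint $\mathbb E\tau\le\alpha$ is the case $c_k=-1$, $r_k=0$, $a_k=-\alpha$. We shall refer to the following hypothesis.

**(H)** *Either $X$ has no invariant probability measure, or $c_k\le0$ for all $0\le k\le K$.*

The first alternative holds for all nonconstant Lévy processes, all discounted problems and all space-time processes. The second holds for the classical problem of maximizing $\mathbb E\,r(X_\tau)$ subject to $\mathbb E\tau\le\alpha$, whatever the process.

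**Definition 1.1.** *An RST $\sigma\in\mathcal S$ randomizes in at most $K$ states, written $\sigma\in\mathcal S'_K$, if there are a Borel set $B$, a set $F$ of at most $K$ points, and subsets $F_0,\dots,F_K$ of $F$ such that:*

(i) *$\sigma=D_{B\cup F_j}$ a.s., where the index $j$ is drawn independently of $X$;*

(ii) *$X_\sigma\in B\cup F\cup\{\partial\}$ a.s., and $\mathbb P(X_\sigma=x)>0$ for each $x\in F$.*

If $F$ is empty, then $\sigma$ is the entrance time $D_B$.

Section 2 contains a continuity lemma and an existence lemma for extreme points. Section 3 characterizes the occupation measures by a linear equation. Section 4 proves the results on stopping times, and Section 5 adds control and gives examples.

## 2 Preliminaries

We use the compactness theorem of Baxter and Chacon [3] (see also [19]). Give the set of all RSTs the coarsest topology that makes $S\mapsto\mathbb E\,Y_S$ continuous for every measurable process $Y$, adapted or not, with continuous paths on $[0,\infty]$ and with $Y^*:=\sup_t|Y_t|$ integrable. The theorem says that this space is compact.

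**Lemma 2.1.** *Let $Y$ be such a process with $Y_\infty=0$, and let $f\in C_0(E)$. Then $S\mapsto\mathbb E[Y_Sf(X_S)]$ is continuous.*

*Proof.* Put $f^h_t:=h^{-1}\int_t^{t+h}f(X_s)\,ds$. The process $Yf^h$ is continuous on $[0,\infty]$, so $S\mapsto\mathbb E[Y_Sf_S^h]$ is continuous. For $s\le h$ the strong Markov property gives
$$\mathbb E\big(f(X_{S+s})-f(X_S)\big)^2\le e(h):=\sup_{s\le h}\|P_s(f^2)-2fP_sf+f^2\|_\infty ,$$
and $e(h)\to0$ as $h\to0$. Hence, for every $C>0$ and every $S$,
$$\big|\mathbb E[Y_Sf(X_S)]-\mathbb E[Y_Sf^h_S]\big|\le C\,e(h)^{1/2}+2\|f\|_\infty\,\mathbb E[Y^*;Y^*>C].$$
The map in question is therefore a uniform limit of continuous maps. ∎

The rest of this section concerns measures only. Let $Z$ be a locally compact separable metric space. Let $\mathscr G$ be a family of bounded Borel functions on $Z$ that is separable in the supremum norm. Let $\mathscr K$ be the space of finite signed measures $d$ with $d(g)=0$ for all $g\in\mathscr G$.

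**Definition 2.1.** *A finite measure $m$ on $Z$ is reduced if $\iota\in\mathscr K$ and $0\le\iota\le m$ imply $\iota=0$. The space of directions at $m$ is*
$$V(m):=\{d\in\mathscr K:\ |d|\le Cm\text{ for some constant }C\}.$$

If $m$ is reduced, then $V(m)$ has no nonzero nonnegative element, and every measure dominated by a multiple of $m$ is reduced.

**Lemma 2.2.** *Every finite measure $m$ is the sum of a reduced measure and a nonnegative element of $\mathscr K$.*

*Proof.* Inductively, let $s_n$ be the supremum of the masses of the nonnegative elements of $\mathscr K$ dominated by $m-\sum_{j<n}\iota_j$. Let $\iota_n$ be such an element with mass at least $s_n/2$. Then $\sum s_n<\infty$ and $\iota:=\sum\iota_n\in\mathscr K$. A nonnegative element of $\mathscr K$ dominated by $m-\iota$ has mass at most $\inf s_n=0$. ∎

**Lemma 2.3.** *Let $m_0$ be reduced, and let $g_0,\dots,g_K$ be $m_0$-integrable Borel functions. Then there is a reduced measure $m$, integrating every $g_k$, such that*
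$$m-m_0\in\mathscr K,\qquad m(g_k)=m_0(g_k)\ \ (1\le k\le K),\qquad m(g_0)\ge m_0(g_0),\qquad \dim V(m)\le K .$$

*Proof.* The Radon measures on $Z$ form a Polish space under the vague topology. Let $H$ be the set of finite measures $m$ that integrate $g_0,\dots,g_K$ and satisfy the first two displayed conditions. It is convex and Borel. For a probability $\pi$ on the Radon measures, let $\bar\pi:=\int m\,\pi(dm)$ be its barycenter, and put
$$\mathscr P:=\{\pi:\ \pi(H)=1,\ \bar\pi\le m_0\}.$$
This set contains $\delta_{m_0}$. For $\pi\in\mathscr P$, Fubini's theorem gives $m_0-\bar\pi\in\mathscr K$. Since $m_0$ is reduced, $\bar\pi=m_0$.

*The set $\mathscr P$ is weakly compact.* It is tight, because $\{m:m(Z)\le C\}$ is compact and has $\pi$-measure at least $1-m_0(Z)/C$. The condition $\bar\pi\le m_0$ is closed, since $\pi\mapsto\bar\pi(f)$ is lower semicontinuous for nonnegative $f\in C_c(Z)$. For $g\in L^1(m_0)$ and $a\in\mathbb R$, consider on $\{\bar\pi\le m_0\}$ the function
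$$\pi\mapsto\int\min(|m(g)-a|,1)\,\pi(dm).$$
It is continuous when $g\in C_c(Z)$. Replacing $g$ by $g'$ changes it by at most $m_0(|g-g'|)$, uniformly in $\pi$. So it is continuous for every $g\in L^1(m_0)$. Take $a=m_0(g)$, and let $g$ run through $g_1,\dots,g_K$ and a countable dense subset of $\mathscr G$. This shows that $\mathscr P$ is closed.

Let $(f_n)$ be nonnegative functions in $C_c(Z)$ that separate Radon measures. The function $\Phi(m):=\sum_n2^{-n}e^{-m(f_n)}$ is bounded, continuous and strictly convex. Choose $\pi\in\mathscr P$ maximizing $\int\Phi\,d\pi$.

*Almost every $m$ is an extreme point of $H$.* The nonextreme points form the projection of the Borel set
$$\{(m,m',m'')\in H^3:\ m'\ne m'',\ 2m=m'+m''\}.$$
By the Jankov–von Neumann theorem [16, Theorem 18.1], $m'$ and $m''$ can be chosen as universally measurable functions of $m$ on this projection. Replace each nonextreme $m$ by $m'$ or $m''$ with equal probabilities. The new law is in $\mathscr P$. If the nonextreme points had positive measure, $\int\Phi\,d\pi$ would strictly increase.

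*Almost every $m$ is reduced.* By the same theorem, select a nonzero $\iota(m)\in\mathscr K$ with $0\le\iota(m)\le m$ for each nonreduced $m$, and put $\iota(m)=0$ otherwise. Then $\int\iota(m)\,\pi(dm)$ is a nonnegative element of $\mathscr K$ dominated by $m_0$. Hence it vanishes.

Since $\int m(g_0)\,\pi(dm)=m_0(g_0)$, some reduced extreme point $m$ of $H$ has $m(g_0)\ge m_0(g_0)$. If $\dim V(m)>K$, some nonzero $d\in V(m)$ annihilates $g_1,\dots,g_K$. Then $m\pm\varepsilon d\in H$ for small $\varepsilon$, a contradiction. ∎

## 3 Running and stopped occupation measures

**Definition 3.1.** *The running and stopped occupation measures of $\tau\in\mathcal S$ are the finite measures on $E$ given by*
$$\nu_\tau(f):=\mathbb E\int_0^\tau f(X_t)\,dt,\qquad\mu_\tau(f):=\mathbb E f(X_\tau).$$

Let $Z$ be the disjoint union of two copies of $E$. We regard $m_\tau:=(\nu_\tau,\mu_\tau)$ as a measure on $Z$ and $g_k:=(c_k,r_k)$ as a function on $Z$, so that $J_k(\tau)=m_\tau(g_k)$. By Dynkin's formula, $m_\tau$ solves
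$$\mu(f)-\nu(Lf)=\beta(f),\qquad f\in\mathscr D. \tag{3.1}$$
Let $\mathscr M$ be the set of all finite measures $(\nu,\mu)$ solving (3.1). Since $\mathscr D=U^qC_0(E)$ and $LU^q=qU^q-I$, equation (3.1) is equivalent, for any one $q>0$, to
$$\nu+\mu U^q=\beta U^q+q\nu U^q. \tag{3.2}$$
We apply Section 2 with $\mathscr G:=\{(-Lf,f):f\in\mathscr D\}\subset C_0(Z)$. Thus $\mathscr K$ consists of the signed solutions of (3.1) with $\beta$ replaced by $0$. We call $\tau$ *reduced* if $m_\tau$ is.

**Lemma 3.1.** *The nonnegative elements of $\mathscr K$ are the pairs $(\iota,0)$, where $\iota$ is a finite invariant measure of $X$. In particular, if $X$ has no invariant probability, every finite measure on $Z$ is reduced.*

*Proof.* Let $(\iota,\mu)\in\mathscr K$ be nonnegative. Taking total masses in $\iota+\mu U^q=q\iota U^q$ gives $\mu(U^q1)\le0$. Since $U^q1>0$ on $E$, we get $\mu=0$. Finally, $\iota(Lf)=0$ for all $f\in\mathscr D$ is equivalent to $\iota P_t=\iota$ for all $t$. ∎

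The next proof applies the stationary rule of [15] to $X$ observed at Poisson times.

**Theorem 3.1.** *Every reduced $m\in\mathscr M$ equals $m_\sigma$ for some $\sigma\in\mathcal S$.*

*Proof.* Write $m=(\nu,\mu)$ and fix $q>0$. Put $Q:=qU^q$, $x:=q\nu$ and $y:=\mu Q$. Then (3.2) reads
$$x+y=\beta Q+xQ .$$
Let $\delta:E\to[0,1]$ be a Borel version of $dy/d(x+y)$, so that
$$x=(1-\delta)\,(\beta Q+xQ). \tag{3.3}$$

Observe $X$ at the jump times of an independent Poisson process of rate $q$. The observations form a chain with kernel $Q$ and initial law $\beta Q$. Let $\sigma_q$ stop at each observation with probability $\delta$ of the observed state, and at $\zeta$ at the latest. Let $x'(A)$ be the expected number of observations in $A$ at which the rule continues. Then $x'$ is the minimal nonnegative solution of (3.3), so $z:=x-x'\ge0$ and $z=(1-\delta)\,zQ\le zQ$. Comparing masses gives $z=zQ$, that is, $(z,0)\in\mathscr K$. As $z\le q\nu$ and $m$ is reduced, $z=0$. Consequently
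$$\mu_{\sigma_q}=\delta\,(\beta Q+xQ)=q\mu U^q,\qquad \nu_{\sigma_q}=\beta U^q+xU^q=\nu+\mu U^q .$$

Let $\sigma$ be a cluster point of $(\sigma_q)$ as $q\to\infty$, and let $0\le f\in C_0(E)$. Testing with $Y_t=\int_0^{t\wedge n}f(X_s)\,ds$ and letting $n\to\infty$ gives
$$\mathbb E\int_0^\sigma f(X_t)\,dt\le\nu(f).$$
For continuous $\varphi:[0,\infty)\to[0,1]$ of compact support, Lemma 2.1 gives
$$\mathbb E[\varphi(\sigma)f(X_\sigma)]\le\lim_{q\to\infty}\mu(qU^qf)=\mu(f).$$
Replace $\sigma$ by $\sigma\wedge\zeta$. Then $\sigma\in\mathcal S$ and $m_\sigma\le m$. Both measures lie in $\mathscr M$, so $m-m_\sigma\in\mathscr K$. Since $m$ is reduced, $m_\sigma=m$. ∎

## 4 Mathematical programming and optimal stopping times

We first relate the directions at $m_\sigma$ to the paths of $X$. Fix $\sigma\in\mathcal S$ and write $m_\sigma=(\nu,\mu)$. Call a Borel set $A$ *avoided* if $\sigma\le D_A$ a.s.

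**Lemma 4.1.** *For every Borel set $A\subset E$, at least one of the following holds.*

(i) *There is an avoided set $A'\subset A$ with $\mu(A\setminus A')=0$.*

(ii) *There are measures $\rho\le\mu|_A$, $\tilde\mu\le\mu$ and $\tilde\nu\le\nu$, with $\tilde\nu\ne0$, such that $(\tilde\nu,\tilde\mu-\rho)\in\mathscr K$.*

*Proof.* Let $S$ range over all RSTs, randomized independently of $\sigma$. Define measures on $E$ by
$$\lambda_S(f):=\mathbb E\big[(\sigma-S)^+f(X_S)\big]=\mathbb E[Y_Sf(X_S)],\qquad Y_t(\omega):=\int_0^1(\sigma(\omega,u)-t)^+\,du .$$
The process $Y$ satisfies the assumptions of Lemma 2.1, with $\mathbb EY^*=\mathbb E\sigma$. So the set $\Lambda$ of all $\lambda_S$ is weak\* compact in $C_0(E)^*$. It is convex, since RSTs can be mixed.

*Case 1: some $\lambda_S$ is not singular to $\mu|_A$.* The measure $\lambda:=\mathbb P(X_S\in\cdot\,,\ S<\sigma)$ has the same null sets as $\lambda_S$. Hence $\rho:=\lambda\wedge\mu|_A$ is nonzero. Write $\rho=h\lambda$ with $0\le h\le1$, put $W:=h(X_S)1_{\{S<\sigma\}}$, and define
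$$\tilde\nu(f):=\mathbb E\Big[W\int_S^\sigma f(X_t)\,dt\Big],\qquad\tilde\mu(f):=\mathbb E[Wf(X_\sigma)].$$
Then $\tilde\nu\le\nu$ and $\tilde\mu\le\mu$. Also $\tilde\nu\neq0$, because $\mathbb EW=\rho(E)>0$.

For fixed values of the two randomizing variables, $W$ is $\mathscr F_{S\wedge\sigma}$-measurable. Apply optional sampling between $S\wedge\sigma$ and $\sigma$ to the martingale $f(X_t)-\int_0^tLf(X_s)\,ds$, and then integrate over those variables. This gives $\tilde\mu(f)-\rho(f)=\tilde\nu(Lf)$ for $f\in\mathscr D$, so (ii) holds.

*Case 2: every $\lambda\in\Lambda$ is singular to $\mu|_A$.* For $f\in C_0(E)$ with $0\le f\le1$, put
$$\Psi(\lambda,f):=\lambda(f)+\int_A(1-f)\,d\mu .$$
By singularity and the regularity of finite measures, $\inf_f\Psi(\lambda,f)=0$ for every $\lambda\in\Lambda$. The function $\Psi$ is affine in each variable and continuous in $\lambda$, and $\Lambda$ is compact and convex. The minimax theorem [12] therefore gives $\inf_f\max_\lambda\Psi(\lambda,f)=0$.

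Choose $f_n$ with $\Psi(\lambda,f_n)\le2^{-n}$ for all $\lambda\in\Lambda$, and put $A':=\{x\in A:f_n(x)\to1\}$. Summing over $n$ shows that $\mu(A\setminus A')=0$ and that $\lambda(A')=0$ for all $\lambda\in\Lambda$.

For compact $C\subset A'$ take $S=D_C$. On $\{S<\sigma\}$ we have $X_S\in C$, so
$$\mathbb E(\sigma-D_C)^+=\lambda_S(A')=0 .$$
By Hunt's approximation theorem [6, Section I.10], there are compact sets $C_n\subset A'$ with $D_{C_n}\downarrow D_{A'}$ a.s. Hence $A'$ is avoided, and (i) holds. ∎

**Lemma 4.2.** *Let $\sigma\in\mathcal S$ be reduced, with $\dim V(m_\sigma)\le n$. Then there are an avoided set $B$ and a set $F$ of at most $n$ atoms of $\mu_\sigma$ such that $X_\sigma\in B\cup F\cup\{\partial\}$ a.s. If $n=0$, then $\sigma=D_B$ a.s.*

*Proof.* Countable unions of avoided sets are avoided. So there is an avoided set $B$ of maximal $\mu$-measure. Let $F$ be the support of $\mu|_{E\setminus B}$.

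Suppose that $F$ has more than $n$ points. Then $E\setminus B$ contains disjoint Borel sets $A_0,\dots,A_n$ of positive $\mu$-measure. By the maximality of $B$, alternative (i) of Lemma 4.1 fails for each $A_i$. Let $d_i=(\tilde\nu_i,\tilde\mu_i-\rho_i)$ be given by alternative (ii). Then $|d_i|\le m_\sigma$, so $d_i\in V(m_\sigma)$.

We claim that $d_0,\dots,d_n$ are linearly independent. Suppose that $\sum_is_id_i=0$ nontrivially. After a change of sign, $I:=\{i:s_i>0\}$ is nonempty. Put $A_I:=\bigcup_{i\in I}A_i$. Since $\rho_i$ is carried by $A_i$,
$$\sum_{i\in I}s_i\rho_i=\Big(\sum_is_i\rho_i\Big)\Big|_{A_I}=\Big(\sum_is_i\tilde\mu_i\Big)\Big|_{A_I}\le\sum_{i\in I}s_i\tilde\mu_i .$$
Thus $\sum_{i\in I}s_id_i$ is a nonnegative element of $V(m_\sigma)$, and its running part is nonzero. This is impossible because $m_\sigma$ is reduced.

The claim contradicts $\dim V(m_\sigma)\le n$. Hence $F$ has at most $n$ points, and these are atoms of $\mu$ carrying $\mu|_{E\setminus B}$. If $n=0$, then $X_\sigma\in B\cup\{\partial\}$ gives $\sigma\ge D_B$, and the reverse inequality holds because $B$ is avoided. ∎

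**Theorem 4.1.** *Let $m\in\mathscr M$ be reduced, with $\dim V(m)\le K$. Then $m=m_\sigma$ for some $\sigma\in\mathcal S'_K$.*

*Proof.* The set $\Gamma:=\{m+d:\ d\in V(m),\ m+d\ge0\}\subset\mathscr M$ is closed and convex, of dimension at most $K$. It contains no ray issuing from $m$, because $V(m)$ has no nonzero nonnegative element. So $\Gamma$ is compact. By the theorems of Minkowski and Carathéodory, $m=\sum_jp_jm_j$, where the $p_j>0$ sum to one and the $m_j$ are at most $K+1$ extreme points of $\Gamma$.

Since $m_j\le m/p_j$, each $m_j$ is reduced and $V(m_j)\subset V(m)$. Extremality then forces $V(m_j)=\{0\}$. By Theorem 3.1 and Lemma 4.2, $m_j$ is the occupation measure of an entrance time $D_{B_j}$ with $X_{D_{B_j}}\in B_j\cup\{\partial\}$ a.s.

Let $\sigma$ equal $D_{B_j}$ with probability $p_j$, so that $m_\sigma=m$. Apply Lemma 4.2 to $\sigma$, obtaining $B$ and $F$, and put $F_j:=F\cap B_j$. Since $B$ is avoided by $\sigma$ and $F_j\subset B_j$, we have $D_{B\cup F_j}\ge D_{B_j}$ a.s. Conversely, $X_{D_{B_j}}$ is a.s. either $\partial$ or a point of $(B\cup F)\cap B_j\subset B\cup F_j$. Hence $D_{B\cup F_j}=D_{B_j}$ a.s. ∎

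We can now prove the main theorem.

**Theorem 4.2.** *Let $\tau\in\mathcal S$.*

(i) *If $\tau$ is reduced, in particular if $X$ has no invariant probability, there is $\sigma\in\mathcal S'_K$ with*
$$J_k(\sigma)=J_k(\tau)\quad(1\le k\le K),\qquad J_0(\sigma)\ge J_0(\tau).$$

(ii) *If $c_0,\dots,c_K\le0$, there is $\sigma\in\mathcal S'_K$ with $J_k(\sigma)\ge J_k(\tau)$ for all $0\le k\le K$.*

*Proof.* For (i), apply Lemma 2.3 to $m_0=m_\tau$, and then Theorem 4.1. For (ii), Lemmas 2.2 and 3.1 give $m_\tau=m_0+(\iota,0)$ with $m_0\in\mathscr M$ reduced. Then
$$m_0(g_k)=J_k(\tau)-\iota(c_k)\ge J_k(\tau),$$
and we continue as in (i). ∎

This proof uses only that $m_\tau\in\mathscr M$. So, under (H), **COP** is equivalent to the program

$$\textbf{MP}:\quad\text{Maximize } m(g_0)\quad\text{subject to }\ m\in\mathscr M,\ \ m(g_k)\ge a_k\ \ (1\le k\le K).$$

**Corollary 4.1.** *Assume (H).*

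(i) *Restricting* **COP** *to $\mathcal S'_K$ does not change its value. If an optimal RST exists, then one exists in $\mathcal S'_K$.*

(ii) *An optimal RST exists if* **COP** *is feasible, one of its constraints is $\mathbb E\tau\le\alpha$, and all $c_k,r_k$ are bounded and upper semicontinuous with positive parts vanishing at infinity.*

*Proof.* Part (i) follows from Theorem 4.2. For (ii), the set
$$\{(\nu,\mu)\in\mathscr M:\ \nu(E)\le\alpha,\ \mu(E)\le1\}$$
is vaguely compact and contains $m_\tau$ for every feasible $\tau$. Extended by $0$, each $g_k$ is upper semicontinuous on the one-point compactification of $Z$. It is therefore a decreasing limit of functions $f_n+\varepsilon_n$, with $f_n\in C_0(Z)$ and constants $\varepsilon_n\downarrow0$. On our compact set,
$$m(g_k)=\inf_n\big(m(f_n)+(\alpha+1)\varepsilon_n\big),$$
which is upper semicontinuous in $m$. So $m(g_0)$ attains its maximum over the feasible part of this set. Apply the proof of Theorem 4.2 to a maximizer. ∎

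Under the single constraint $\mathbb E\tau\le\alpha$, one thus needs only to toss a coin between $D_B$ and $D_{B\cup\{x\}}$ for one point $x$. This is the continuous-time counterpart of the one-state randomization in [15]. We next determine when the coin can be dropped. Say that *points are polar* if
$$\mathbb P(X_t=x\text{ for some }t\ge0)=0\qquad\text{for every }x\in E .$$

**Theorem 4.3.**

(i) *If points are polar, then $\sigma$ in Theorem 4.2 is an entrance time.*

(ii) *The same can be arranged if $\mathbb P(X_t=x\text{ for some }t>0)=0$ for every $x$, and $\mu_\tau$ gives no mass to the atoms of $\beta$.*

(iii) *Suppose that $X$ has no invariant probability and that points are not polar. Then there are $\tau\in\mathcal S$ and two bounded criteria whose values at $\tau$ are not matched simultaneously by any entrance time.*

*Proof.* (i) Every point of $F$ is visited with positive probability, so $F$ is empty.

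(ii) Let $N$ be the countable set of atoms of $\beta$. Add a constraint criterion with $c=0$ and $r=-1_N$, whose value at $\tau$ is $0$. Then $\mu_\sigma(N)=0$. A point of $F$ can be visited only at time $0$, so it lies in $N$. It is also an atom of $\mu_\sigma$. Hence $F$ is empty.

(iii) Let $x$ be visited with positive probability. Before $\zeta$, the path is relatively compact in $E$ on compact time intervals. So there is a relatively compact open set $G\ni x$ such that
$$p:=\mathbb P(D_{\{x\}}<T)>0,\qquad T:=D_{E\setminus G}.$$

We check that $\mathbb ET<\infty$. Suppose that for every $n$ there is $z_n$ with $\mathbb P_{z_n}(T>n)>1/2$. The measures $\iota_n:=n^{-1}\int_0^nP_t(z_n,\cdot)\,dt$ satisfy $\iota_n(\overline G)\ge1/2$ and $|\iota_n(Lf)|\le2\|f\|_\infty/n$. A vague limit point is then a nonzero finite invariant measure, which is excluded. So $\sup_z\mathbb P_z(T>n)\le1/2$ for some $n$, and the Markov property gives $\mathbb ET\le2n$.

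Let $\tau$ be $T$ or $T\wedge D_{\{x\}}$, with probability $1/2$ each. Then
$$\mu_\tau(G\setminus\{x\})=0,\qquad\mu_\tau(\{x\})=p/2 .$$
Suppose that $D_B$ has the same two values. The first gives $D_B\ge T\wedge D_{\{x\}}$ a.s. The second, with the strong Markov property at $D_B$, gives $\mathbb P_x(D_B=0)=1$, and hence $D_B\le D_{\{x\}}$ a.s. So $D_B=D_{\{x\}}$ on $\{D_{\{x\}}<T\}$. This gives $\mathbb P(X_{D_B}=x)\ge p$, a contradiction. ∎

**Corollary 4.2 (Lyapunov theorem for entrance times).** *Suppose that $X$ has no invariant probability, that points are polar, and that all $c_k,r_k$ are bounded. Then the set*
$$\mathcal R:=\{(J_1(D_B),\dots,J_K(D_B)):\ B\text{ Borel},\ \mathbb ED_B<\infty\}$$
*is convex, and it equals the range of $(J_1,\dots,J_K)$ over $\mathcal S$. It is compact if, in addition, $\mathbb E\zeta<\infty$ and all $r_k\in C_0(E)$.*

*Proof.* The range over $\mathcal S$ is convex, and it equals $\mathcal R$ by Theorems 4.2(i) and 4.3(i). Let $\mathbb E\zeta<\infty$. By Theorem 3.1, every $(\nu,\mu)\in\mathscr M$ comes from an RST, so $\nu\le\nu_\zeta$ and $\mu(E)\le1$. Hence $\mathscr M$ is vaguely compact. The map $\nu\mapsto\nu(c_k)$ is continuous on it, as one sees by approximating $c_k$ in $L^1(\nu_\zeta)$ by functions in $C_c(E)$. ∎

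For Brownian motion in $\mathbb R^d$, $d\ge2$, started at a point, Theorem 4.3(ii) applies in the same way. Consider the harmonic measures of Borel sets $B$ with $D_B>0$ a.s. and $\mathbb ED_B<\infty$. Any finite convex combination of them agrees exactly with a single such harmonic measure on any prescribed finite family of bounded Borel functions.

## 5 Stopped decision processes and optimal pairs

Let $A$ be a finite action space, and let $b:\mathbb R^d\times A\to\mathbb R^d$ be bounded and Borel. A *pair* consists of a filtered probability space carrying a Brownian motion $W$, a progressive process $w_t$ of probability vectors on $A$, a process
$$X_t=X_0+\int_0^t\sum_aw_s(a)\,b(X_s,a)\,ds+W_t,\qquad X_0\sim\beta,$$
and a stopping time $\tau$ with $\mathbb E\tau<\infty$. The running rewards $c_k(x,a)$ may now depend on the action. The running occupation measure is
$$\nu(f):=\mathbb E\int_0^\tau\sum_aw_t(a)f(X_t,a)\,dt,$$
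and $J_k:=\nu(c_k)+\mu(r_k)$, where $\mu$ is the law of $X_\tau$. By Itô's formula,
$$\mu(f)-\nu(\mathcal Lf)=\beta(f)\quad(f\in C_c^\infty),\qquad\mathcal Lf(x,a):=\tfrac12\Delta f(x)+b(x,a)\cdot\nabla f(x). \tag{5.1}$$

We apply Section 2 with $Z=(\mathbb R^d\times A)\sqcup\mathbb R^d$ and $\mathscr G=\{(-\mathcal Lf,f):f\in C_c^\infty\}$. Letting $f$ tend to $1$ shows two things. Every finite solution of (5.1) has $\mu(\mathbb R^d)=1$, and every nonnegative element of $\mathscr K$ has zero stopped part.

A pair is reduced whenever $X$ stays in a fixed bounded set up to time $\tau$. Indeed, if $f=e^{sx_1}$ near the closure of that set and $s$ is large, then $\mathcal Lf>0$ there.

A *stationary policy* is a Borel kernel $w(a|x)$. It is *deterministic* if $w(\cdot|x)=\delta_{h(x)}$ for a Borel map $h:\mathbb R^d\to A$. Put
$$b_w:=\sum_aw(a|\cdot)\,b(\cdot,a),\qquad L_w:=\tfrac12\Delta+b_w\cdot\nabla .$$
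The diffusion $X^w$ with drift $b_w$ exists, is unique in law and is a Feller process [25, Chapters 6 and 7]. Its law is equivalent to that of Brownian motion on finite time intervals. Let $U^q$ denote its resolvent.

**Lemma 5.1.** *For finite signed measures $\nu,\mu,\gamma$ on $\mathbb R^d$, the following are equivalent.*

(i) *$\mu(f)-\nu(L_wf)=\gamma(f)$ for all $f\in C_c^\infty$.*

(ii) *$\nu+\mu U^q=\gamma U^q+q\nu U^q$ for one, and hence every, $q>0$.*

*Proof.* By Itô's formula, $f=U^q(qf-L_wf)$ for $f\in C_c^\infty$. Integrating $qf-L_wf$ against (ii) gives (i).

Assume (i), and let $R:=(q-\frac12\Delta)^{-1}$. Both $R$ and $\nabla R$ are convolutions with integrable kernels, and the kernel of $\nabla R$ has $L^1$ norm $O(q^{-1/2})$. By a cutoff, (i) applies to $f=Rg$ for $g\in C_c^\infty$. This gives
$$(\mu-\gamma)(Rg)=\nu\big(qRg-g+b_w\cdot\nabla Rg\big).$$
Both sides are finite signed measures evaluated at $g$, so the identity holds for all bounded Borel $g$.

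Take $q$ large. For bounded Borel $g$, a Neumann series solves $\tilde g=g+b_w\cdot\nabla R\tilde g$. Applying the identity to $\tilde g$ gives
$$(\mu-\gamma)(R\tilde g)=\nu(qR\tilde g-g). \tag{5.2}$$
The triple $\nu=U^q(x,\cdot)$, $\mu=qU^q(x,\cdot)$, $\gamma=\delta_x$ satisfies (i). For this triple, (5.2) says that $R\tilde g(x)=U^qg(x)$. Substituting this into (5.2) gives (ii). ∎

**Theorem 5.1.** *Consider any pair for which the criteria are absolutely integrable.*

(i) *Suppose the pair is reduced. Then there are a deterministic stationary policy $h$ and an RST $\sigma\in\mathcal S'_K$ of $X^h$ with the same values of $J_1,\dots,J_K$ and at least the same value of $J_0$.*

(ii) *Suppose $c_0,\dots,c_K\le0$. Then there are such $h$ and $\sigma$ with at least the same values of all of $J_0,\dots,J_K$.*

*If $d\ge2$ and $\beta$ is atomless, then in both cases $\sigma$ is an entrance time.*

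*Proof.* Let $m_0$ be the occupation measure of the pair in case (i), and its reduced part from Lemma 2.2 in case (ii). Let $m=(\nu,\mu)$ be given by Lemma 2.3. Disintegrate $\nu=\bar\nu\otimes w$, where $\bar\nu$ is the marginal on $\mathbb R^d$ and $w$ is a stationary policy.

By Lemma 5.1, $(\bar\nu,\mu)$ solves (3.1) for $X^w$. By the same lemma with $\gamma=0$, the map $(\nu',\mu')\mapsto(\nu'\otimes w,\mu')$ sends the directions at $(\bar\nu,\mu)$ injectively into $V(m)$, and it preserves nonnegativity. So $(\bar\nu,\mu)$ is reduced, and its space of directions has dimension at most $K$. Theorem 4.1 provides $\sigma\in\mathcal S'_K$ such that the pair $(w,\sigma)$ has occupation measure $m$.

We show that $w(\cdot|x)$ is a point mass for $\bar\nu$-a.e. $x$. Otherwise there are actions $a_1\ne a_2$, a number $\varepsilon>0$, and a set of positive $\bar\nu$-measure on which $w(a_1|\cdot)\ge\varepsilon$ and $w(a_2|\cdot)\ge\varepsilon$. The measure $\bar\nu$ is absolutely continuous, being an occupation measure of $X^w$. So this set contains disjoint Borel sets $G_0,\dots,G_K$ of positive $\bar\nu$-measure.

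Write $X=X^w$, let $W$ be its driving Brownian motion, and put $e:=b(\cdot,a_1)-b(\cdot,a_2)$. Let $T_i$ be the first time at which $\big|\int_0^t(1_{G_i}e)(X_s)\cdot dW_s\big|=1$, and let $M^i$ be this stochastic integral stopped at $T_i$. Define
$$\nu_i(f):=\mathbb E\int_0^\sigma M^i_tf(X_t)\,dt,\qquad\mu_i(f):=\mathbb E[M^i_\sigma f(X_\sigma)],\qquad\eta_i(f):=\mathbb E\int_0^{\sigma\wedge T_i}(1_{G_i}f)(X_t)\,dt .$$
Here $\eta_i\ne0$. For if $\eta_i=0$, then $M^i$ vanishes up to time $\sigma$. Then $T_i>\sigma$ a.s., and so $\eta_i=\bar\nu|_{G_i}\neq0$.

For $f\in C_c^\infty$, Itô's formula for $M^i_tf(X_t)$ gives
$$\mu_i(f)=\nu_i(L_wf)+\eta_i(e\cdot\nabla f).$$
The stochastic integrals have mean zero, since their integrands are bounded and $\mathbb E\sigma<\infty$. Therefore
$$d_i:=\big(\nu_i\otimes w+\eta_i\otimes(\delta_{a_1}-\delta_{a_2}),\ \mu_i\big)\in\mathscr K,\qquad|d_i|\le(1+1/\varepsilon)\,m .$$
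Suppose $\sum_is_id_i=0$. Summing the running part over the actions gives $\sum_is_i\nu_i=0$, and hence $\sum_is_i\eta_i=0$. The $\eta_i$ are nonzero and carried by disjoint sets, so all $s_i$ vanish. Thus $\dim V(m)>K$, a contradiction.

We may therefore choose a deterministic version $h$ of $w$, and apply the second paragraph of the proof to that version. If $d\ge2$ and $\beta$ is atomless, points are polar for Brownian motion and hence for $X^h$. Then $F$ is empty. ∎

**Corollary 5.1.** *Let $b$ be continuous. Let all $c_k,r_k$ be bounded and upper semicontinuous, with $c_k\le0$. Suppose that* **COP** *for pairs is feasible and that one of its constraints is $\mathbb E\tau\le\alpha$. Then it has an optimal pair $(h,\sigma)$, with $h$ deterministic stationary and $\sigma\in\mathcal S'_K$. If $d\ge2$ and $\beta$ is atomless, $\sigma$ is an entrance time.*

*Proof.* The solutions of (5.1) whose running part has mass at most $\alpha$ form a vaguely compact set. Since $\mu$ is always a probability, we may subtract constants and assume $r_k\le0$. As in Corollary 4.1, a maximizer $m$ exists among the feasible solutions. The proof of Theorem 5.1(ii) uses only (5.1), so it applies to $m$. ∎

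We close with three examples.

**Example 5.1.** Let $X$ be Brownian motion in $\mathbb R^d$ started at $0$. Let $r(x)=|x|^2$ if $|x|\in\{1/2,1\}$, and $r(x)=-1$ otherwise. We maximize $\mathbb E\,r(X_\tau)$ subject to $\mathbb E\tau\le3/(4d)$. Since $\mathbb E|X_\tau|^2=d\,\mathbb E\tau$, the reward is at most $3/4$. Equality holds exactly when the constraint is tight and $|X_\tau|\in\{1/2,1\}$ a.s.

For $d=1$, the entrance times that stop only at these points have means $1/4$, $1/2$ or $1$. So none is optimal. A fair coin between the sets $\{-1,1\}$ and $\{-1,1/2,1\}$ is optimal, and it randomizes in the single state $1/2$.

For $d=2$, choosing the outer circle with probability $2/3$ and the inner circle otherwise is optimal. By Theorem 4.3(ii), the entrance time of a single set is also optimal. That set cannot be rotation invariant, since $|X_{D_B}|$ is constant for such sets. Thus removing the randomization forces the symmetry of the problem to be broken.

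**Example 5.2.** The number $K$ in Theorem 4.2 cannot be lowered. Let $X$ be Brownian motion on $\mathbb R$ started at $0$, and let $x_1,\dots,x_K\in(-1,1)$ be distinct. Put
$$J_0(\tau):=\mathbb P(X_\tau\in\{\pm1,x_1,\dots,x_K\}),\qquad J_k(\tau):=\mathbb P(X_\tau=x_k),\qquad p_k:=\mathbb P(D_{\{x_k\}}<D_{\{\pm1\}}).$$
Choose $\varepsilon>0$ with $K\varepsilon<\min_kp_k$. Let $\tau$ be $D_{\{\pm1,x_k\}}$ with probability $\varepsilon$ for each $k$, and $D_{\{\pm1\}}$ otherwise.

Suppose that a rule $\sigma$ as in Definition 1.1 has the same $J_1,\dots,J_K$ as $\tau$, and $J_0(\sigma)=1$. Then every $x_k$ lies in $B\cup F$. If $x_k\in B$, then $\sum_{j\ge1}J_j(\sigma)\ge p_k>K\varepsilon$, which is impossible. So $F$ contains all $K$ points.

**Example 5.3.** Hypothesis (H) cannot simply be omitted. An irreducible conservative chain on a finite set has finitely many entrance times. So lotteries among those with finite mean have bounded means. With $c_0=1$ and $r_0=0$, no such lottery matches a sufficiently large constant $\tau$.
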